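# The RMIL term can restore linear convergence in derivative-free projection methods for monotone equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for conjugate gradient projection methods usually treat the conjugate gradient term as a perturbation to be bounded. We show that it can change the order of convergence. We study Fang's three RMIL-type methods with a constant initial steplength. The map is monotone, Lipschitz and continuously differentiable near the solution, where its Jacobian is symmetric positive definite. No trial steplength may be the reciprocal of an eigenvalue of this Jacobian.

The error is always $O(e^{-c\sqrt k})$. Without the RMIL term, this order is exact from almost every starting point on an explicit open class of linear systems. With the term, convergence is R-linear from every starting point if the backtracking factor is small enough. It is also R-linear, for each factor in $(2/3,1)$, on an open subset of that class. If descent is enforced by orthogonalization instead of Fang's corrections, then on that class, for small factors, the slow rate returns on an open set of starting points.

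**Keywords:** Monotone equations; Hyperplane projection method; RMIL direction; Derivative-free line search; Rate of convergence

## 1 Introduction

This paper concerns the system
$$F(x)=0, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is continuous and $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$.

Solodov and Svaiter [11] solved (1) by projecting each iterate onto a hyperplane that separates it from the solutions. Cheng [4], Li and Li [7], Ahookhosh *et al.* [1] and Papp and Rapajić [9] located this hyperplane by searching along conjugate gradient directions. Fang [5] used the RMIL parameter of Rivaie *et al.* [10], gave three corrections that ensure sufficient descent, and proved global convergence.

Linear rates are known for related projection methods; see Liu and Duan [8] and Zhou and Li [12]. The usual argument needs projection steps of length comparable to $\|F(x_k)\|$. The line search (2) below, used in [5, 7], guarantees only a length of order $\|F(x_k)\|^2$, because its right side contains a residual norm as a factor. That argument then gives an error $O(k^{-1/2})$ at a regular solution. Some authors modify this factor; for example, Hamiss *et al.* [6] keep it in a fixed positive interval.

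In these methods the iterate does not move along the search direction, so the conjugate gradient term is not a momentum term. Moreover, the proof in [5] works equally well when the term is deleted. Does the term improve convergence at all?

We show that it can reduce the number of iterations needed for accuracy $\epsilon$ from $\Theta(\log^2(1/\epsilon))$ to $O(\log(1/\epsilon))$. This happens on open sets of symmetric positive definite linear systems, when the backtracking factor is small or lies in $(2/3,1)$; see Corollary 4.3. We know of no earlier proof that a conjugate gradient term improves the order of convergence of a projection method.

The term acts on *stalls*, which are runs of iterations where the line search accepts its first trial with a small margin $h_k>0$. In a stall, to first order,
$$h_{k+1}=(1-m)h_k\quad\text{without the term},\qquad h_{k+1}=h_{k-1}-mh_k\quad\text{with it},$$
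where $m>0$. For $m<1$, the first recurrence drives the margin to zero through positive values. The second has a characteristic root below $-1$, which tends to force a rejection. It also has a root in $(0,1)$, so instability alone does not exclude long stalls. We prove that, under our conditions, an iteration that has left one stall near the solution never enters another. The analysis uses normalized residuals, as Akaike [2] did for steepest descent.

Section 2 describes the methods, and Section 3 proves the upper bounds. Section 4 proves the lower bounds for two comparison directions. Section 5 concludes. Norms are Euclidean, and $F_k=F(x_k)$.

## 2 Algorithm

Fix $s,\sigma>0$ and $\rho,\gamma\in(0,1)$. We use Algorithm 1 of [5] with tolerance zero and no iteration limit. As in the theory of [5], the initial steplength $s$ is constant.

**Algorithm 1**

*Step 0:* Choose $x_0$. Set $d_0=-F_0$ and $k=0$.

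*Step 1:* Let $\alpha_k$ be the largest $\alpha\in\{s,\rho s,\rho^2s,\dots\}$ with
$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|F(x_k+\alpha d_k)\|\,\|d_k\|^2. \tag{2}$$

*Step 2:* Set $z_k=x_k+\alpha_kd_k$ and
$$x_{k+1}=x_k-t_kF(z_k),\qquad t_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}.$$

*Step 3:* Compute $d_{k+1}$, increase $k$ by one, and return to Step 1.

If some $x_k$ or $z_k$ solves (1), the algorithm stops, and we set all later iterates equal to that solution.

Let $y_{k-1}=F_k-F_{k-1}$ and $\beta_k=F_k^Ty_{k-1}/\|d_{k-1}\|^2$. Fang's directions for $k\ge1$ are as follows.

*MRMIL1 direction:*
$$d_k=-\Big(1+\frac{(F_k^Ty_{k-1})^2}{4\gamma\|F_k\|^2\|d_{k-1}\|^2}\Big)F_k+\beta_kd_{k-1}.$$

*MRMIL2 direction:*
$$d_k=-\Big(1+\frac{(F_k^Td_{k-1})^2\|y_{k-1}\|^2}{4\gamma\|F_k\|^2\|d_{k-1}\|^4}\Big)F_k+\beta_kd_{k-1}.$$

*MRMIL3 direction:*
$$d_k=-F_k+\beta_kd_{k-1}-\frac{\beta_k}{4\gamma}y_{k-1}.$$

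We compare them with two others. The second enforces descent by the device of Cheng [3].

*Residual direction:* $d_k=-F_k$.

*Orthogonal direction:* $d_k=-F_k+\beta_k\big(I-F_kF_k^T/\|F_k\|^2\big)d_{k-1}$.

All five satisfy
$$F_k^Td_k\le-(1-\gamma)\|F_k\|^2. \tag{3}$$
This is proved in [5, Sect. 2] for the first three and is immediate for the others. Define
$$u_k=\frac{F_k}{\|F_k\|},\qquad e_k=\frac{d_k+F_k}{\|F_k\|},\qquad v_k=\frac{y_k}{\|F_k\|},\qquad q_k=\frac{\|y_k\|}{\|d_k\|}\le\frac{\|v_k\|}{1-\gamma}.$$
For an MRMIL direction,
$$e_{k+1}=(u_{k+1}^Tv_k)\frac{e_k-u_k}{\|e_k-u_k\|^2}+R_k,\qquad \|R_k\|\le\frac{q_k^2}{4\gamma}.$$
For the orthogonal direction, $R_k=0$ and the first term is projected onto $u_{k+1}^\perp$. We have $\|u_{k+1}-u_k\|\le2\|v_k\|$ and $\|e_k-u_k\|\ge1-\gamma$. Hence, for all five directions,
$$\|e_{k+1}\|\le q_k+\frac{q_k^2}{4\gamma},\qquad e_{k+1}=-\chi(u_k^Tv_k)u_k+O\big(\|v_k\|^2+\|v_k\|\|e_k\|\big). \tag{4}$$
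Here $\chi=1$ for the MRMIL directions and $\chi=0$ for the other two. Fang's corrections are quadratic in $y_k$, so they preserve the first-order term in (4).

## 3 Convergence analysis

**Assumption 3.1**

1. $F$ is monotone and Lipschitz continuous, and $F(x^*)=0$.
2. $F$ is continuously differentiable near $x^*$, and $J=sF'(x^*)$ is symmetric positive definite.
3. None of $1,\rho^{-1},\rho^{-2},\dots$ is an eigenvalue of $J$.

Let $a$ and $\lambda_1$ be the largest and smallest eigenvalues of $J$. If $a\neq\lambda_1$, let $b$ be the largest eigenvalue below $a$, and let $P$ be the orthogonal projector onto the eigenspace of $a$.

Replacing $(F,s)$ by $(sF,1)$ does not change the iterates. In the proofs we therefore take $s=1$ and $x^*=0$, and call $\alpha=1$ the *unit step*. Let $L$ be a Lipschitz constant and put $r_k=\|x_k-x^*\|$.

We fix $R$ and consider starting points with $r_0\le R$. The following conventions apply.

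- Positive constants $c,C$ may depend on $F$, $R$ and the parameters.
- Unless stated otherwise, constants in $O(\cdot)$ depend only on $\gamma$ and on upper bounds for $\|J\|$ and $\|(I-J)^{-1}\|$.
- A term $o(1)$ is bounded by a function of $r_k$ that tends to zero with $r_k$ and does not depend on $x_0$.

**Lemma 3.1** *Under Assumption 3.1, for each of the five directions,*
$$r_{k+1}^2\le r_k^2-\|x_{k+1}-x_k\|^2. \tag{5}$$
*Moreover, $\alpha_k\ge c$, $\|d_k\|\le C\|F_k\|$, $cr_k\le\|F_k\|\le Lr_k$ and $r_k\le C(k+1)^{-1/2}$.*

*Proof* As in [11], (5) holds because $x_{k+1}$ is the projection of $x_k$ onto a halfspace containing $x^*$. The solution set is convex and $x^*$ is isolated, so $x^*$ is the only solution. Since $J$ is nonsingular, $\|F(x)\|\ge c\|x\|$ for $\|x\|\le R$.

From $\|x_{k+1}-x_k\|\le\alpha_k\|d_k\|$ we get $q_k\le L$, so (4) bounds $e_k$. If a trial $\alpha$ fails (2), then (3) gives
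$$(1-\gamma)\|F_k\|^2\le\big(L+\sigma\|F(x_k+\alpha d_k)\|\big)\alpha\|d_k\|^2.$$
Thus $\alpha_k\ge c$. By (2), $\|x_{k+1}-x_k\|\ge\sigma\alpha_k^2\|d_k\|^2\ge cr_k^2$. Hence $r_{k+1}^2\le r_k^2-cr_k^4$, which gives the last bound. □

Define the *margin* of a trial step by
$$h_k(\alpha)=-\frac{F(x_k+\alpha d_k)^Td_k}{\|F_k\|^2}.$$
The test (2) fails if $h_k(\alpha)<0$ and holds if $h_k(\alpha)\ge Cr_k$. For $\|e_k\|\le1$, linearization gives
$$\frac{F(x_k+\alpha d_k)}{\|F_k\|}=u_k+\alpha J(e_k-u_k)+o(1),\qquad h_k(\alpha)=1-\alpha u_k^TJu_k+O(\|e_k\|)+o(1). \tag{6}$$
Step 2 gives
$$t_k=\frac{\alpha_kh_k(\alpha_k)\|F_k\|^2}{\|F(z_k)\|^2},\qquad v_k=-t_k(J+o(1))\frac{F(z_k)}{\|F_k\|},\qquad \|x_{k+1}-x_k\|\ge c\,h_k(\alpha_k)r_k. \tag{7}$$
Write $h_k=h_k(1)$ and
$$g_k=\frac{F(x_k-F_k)^TF_k}{\|F_k\|^2},\qquad w_k=(I-J)u_k,\qquad m_k=\frac{2w_k^TJw_k}{\|w_k\|^2},\qquad \eta_k=|g_k|+\|e_k\|.$$
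Thus $g_k$ is the margin that the unit step would have along $-F_k$. Note that $m_k\ge2\lambda_1$.

**Lemma 3.2** *Under Assumption 3.1, we have $g_k=u_k^Tw_k+o(1)$. If $\|e_k\|\le1$, then*
$$h_k=g_k+e_k^T(2J-I)u_k+\|e_k\|\big(O(\|e_k\|)+o(1)\big). \tag{8}$$
*If $\|v_k\|\le1/2$, then*
$$g_{k+1}=g_k+2v_k^T\big(w_k-(u_k^Tw_k)u_k\big)+\|v_k\|\big(O(\|v_k\|)+o(1)\big). \tag{9}$$

*Proof* For (8), linearize the two terms in
$$(h_k-g_k)\|F_k\|^2=-\big[F(x_k+d_k)-F(x_k-F_k)\big]^Td_k-F(x_k-F_k)^T(d_k+F_k).$$

The map $F$ has a local $C^1$ inverse. So $T(f)=F(F^{-1}(f)-f)$ is $C^1$ near zero, with $T(0)=0$ and $T'(0)=I-J$. We have $g_k=G(F_k)$, where $G(f)=f^TT(f)/\|f\|^2$. With $u=f/\|f\|$ and $w=(I-J)u$,
$$G(f)=u^Tw+o(1),\qquad \|f\|\nabla G(f)=2\big(w-(u^Tw)u\big)+o(1).$$
Integrating from $F_k$ to $F_{k+1}$ gives (9). □

The next lemma contains the two recurrences of the introduction.

**Lemma 3.3** *Suppose Assumption 3.1 holds, $\eta_k$ and $r_k$ are small, and $\alpha_k=1$. Then $cr_k\le h_k=O(\eta_k)$ and $\|v_k\|=O(h_k)$. With $E$ denoting terms of size $O(\eta_k)+o(1)$,*
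$$g_{k+1}=g_k-(m_k+E)h_k,\qquad e_{k+1}=-(\chi u_{k+1}+E)h_k,\qquad h_{k+1}=g_{k+1}-(\chi+E)h_k. \tag{10}$$
*The smallness required of $\eta_k$ depends only on the data allowed in $O(\cdot)$.*

*Proof* By (6), $F(z_k)/\|F_k\|=w_k+E$, and $\|w_k\|\ge1/\|(I-J)^{-1}\|$. So (2) gives $h_k\ge cr_k$, and (8) gives $h_k=O(\eta_k)$. By (7),
$$v_k=-h_k\big(Jw_k/\|w_k\|^2+E\big).$$
Since $u_k^Tw_k=E$, formula (9) gives the first relation in (10).

The symmetry of $J$ yields
$$u_k^TJw_k=(u_k-w_k)^Tw_k=-\|w_k\|^2+E.$$
Hence $u_k^Tv_k=(1+E)h_k$, and (4) gives the second relation. The third follows from (8), since $u_{k+1}^T(2J-I)u_{k+1}=1+E$. □

**Lemma 3.4** *Under Assumption 3.1, there are $\eta_*,r_*,C>0$ with the following property. Suppose $\eta_k\le\eta\le\eta_*$ and $r_k\le r_*$. Let $l\in[k,\infty]$ be the first iteration from $k$ on that rejects the unit step. Then $\eta_j\le C\eta$ for $k\le j\le l$. For $0<\epsilon<1/2$, at most $C\log(1/\epsilon)$ indices $j\in[k,l)$ have $r_j\ge\epsilon$.*

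*Proof* Let $\mu=\min\{1,\lambda_1\}$. Consider unit steps for which the errors in (10) are at most $\mu/2$. Put $\Phi_{j+1}=g_{j+1}+\mu h_j$. The third relation in (10) gives
$$h_{j+1}\le\Phi_{j+1}\le h_{j+1}+3h_j.$$
If iteration $j+1$ also takes the unit step, the first relation gives
$$\Phi_{j+2}\le g_{j+1}-\tfrac\mu2h_{j+1}=\Phi_{j+1}-\mu h_j-\tfrac\mu2h_{j+1}\le(1-\tfrac\mu3)\Phi_{j+1}.$$
Both $h_k$ and $\Phi_{k+1}$ are $O(\eta)$. Therefore
$$cr_j\le h_j\le C\eta(1-\mu/3)^{j-k}\qquad(k\le j<l). \tag{11}$$
By (10), $\|e_{j+1}\|$ and $\sum_{i=k}^j|g_{i+1}-g_i|$ are then at most $C\eta$, with $C$ independent of $j$. For small $\eta_*$ and $r_*$, this keeps the errors below $\mu/2$ by induction. Both assertions follow. □

**Theorem 3.5** *Under Assumption 3.1, each of the five directions gives $\|x_k-x^*\|\le Ce^{-c\sqrt k}$.*

*Proof* By Lemma 3.1, $r_k$ falls below any fixed threshold after a bounded number of iterations. Fix a small $\eta>0$, and call step $k$ *long* if $\|x_{k+1}-x_k\|\ge\eta r_k$. By (5), at most $C\log(1/\epsilon)$ long steps occur before $r_k<\epsilon$.

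Suppose neither step $k-1$ nor step $k$ is long. By (4) and (7), both $\|e_k\|$ and $h_k(\alpha_k)$ are at most $C\eta$, with $C$ independent of $\eta$.

The value $\alpha=\alpha_k$ belongs to a fixed finite set, and $I-\alpha J$ is nonsingular. Rescale $F$ so that $\alpha$ becomes the unit step. Then $\eta_k\le C\eta$ by (8). While $\eta_j$ stays this small, (6) shows that all larger trials have negative margin and that the next smaller trial has margin close to $1-\rho$.

Lemma 3.4 therefore applies. Within $C\log(1/\epsilon)$ iterations, either $r_j<\epsilon$ or the next smaller trial is used. That step is long by (7), if $\eta$ is small. Thus $r_k<\epsilon$ after at most $C\log^2(1/\epsilon)$ iterations. Since $r_k$ is nonincreasing, the bound follows. □

To obtain a linear rate, it is enough to control what happens after one stall.

**Lemma 3.6** *Suppose Assumption 3.1 holds and $\rho a<1$. Suppose there are $\eta',r',c'>0$ such that, whenever the unit step is rejected at an iteration $l$ with $\eta_l\le\eta'$ and $r_l\le r'$, the following hold from iteration $l$ on:*

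- *no two consecutive iterations accept the unit step;*
- *every iteration that rejects it has $h_k(\alpha_k)\ge c'$.*

*Then $\|x_k-x^*\|\le Ce^{-ck}$.*

*Proof* Follow the preceding proof with $\eta$ small compared with $\eta'$, beginning once $r_k$ is small. Until two consecutive steps first fail to be long, at least every other step is long.

If such a pair $k-1,k$ occurs, then $\alpha_k=1$. Indeed, by (6), trials $\alpha\le\rho$ have margin at least $1-\rho a-C\eta-o(1)$. By Lemma 3.4, within $C\log(1/\epsilon)$ iterations either $r_j<\epsilon$ or the unit step is rejected with $\eta_l\le\eta'$. After that, (5) and (7) reduce $r_j$ by a fixed factor every two iterations. The total count is at most $C\log(1/\epsilon)$. □

**Theorem 3.7** *Suppose parts 1 and 2 of Assumption 3.1 hold and $1$ is not an eigenvalue of $J$. There is $\rho_0=\rho_0(J,\gamma)>0$ such that, for $\rho\le\rho_0$, each MRMIL direction gives*
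$$\|x_k-x^*\|\le Ce^{-ck}$$
*from every starting point, uniformly on bounded sets.*

*Proof* Take $\rho a<1$, so that part 3 of the assumption holds. Constants in $O(\cdot)$ may now depend on $J$ and on the number $K$ chosen below, but not on $\rho$. Having fixed $\rho$, we take $r'$ so small that all $o(1)$ terms are $O(\rho^2)$.

Suppose the unit step is rejected and $\|e_k\|=O(\rho)$. Then $h_k(\rho)=1+O(\rho)$, so $\alpha_k=\rho$. From (4), (7) and (9),
$$\begin{aligned}
v_k&=-\rho Ju_k+O(\rho^2),\\
e_{k+1}&=\chi\rho(u_k^TJu_k)u_k+O(\rho^2),\\
g_{k+1}&=g_k+2\rho\big(\|w_k\|^2-(u_k^Tw_k)^2\big)+O(\rho^2).
\end{aligned} \tag{12}$$
For small $\rho$, these formulas and (8) give
$$g_{k+1}\le g_k+W\rho,\qquad \|e_{k+1}\|\le W\rho,\qquad |h_{k+1}-g_{k+1}|\le W\rho,$$
where $W\ge1$ depends only on $J$. Put $\mu=\min\{1,\lambda_1\}$ and $K=(W+1)/\mu$.

Call iteration $k$ *good* if it rejects the unit step and
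$$g_k\le K\rho,\qquad \|e_k\|\le(K+W+2)\rho.$$
A rejection with $\eta_k\le\rho$ is good. We show that if $k$ is good, then so is $k+1$ or $k+2$.

*Case 1: iteration $k+1$ rejects the unit step.* Then $h_{k+1}\le Cr_{k+1}\le\rho$. Hence $g_{k+1}\le(W+1)\rho$, and $k+1$ is good.

*Case 2: iteration $k+1$ accepts it.* Then $-W\rho\le g_{k+1}\le(K+W)\rho$, so $u_k^TJu_k=1+O(\rho)$. By (8) and (12),
$$h_{k+1}=g_{k+1}+\rho+O(\rho^2).$$
Now (10), with $\chi=1$, gives
$$h_{k+2}=-\rho-m_{k+1}h_{k+1}+O(\rho^2)<0.$$
So iteration $k+2$ rejects the unit step. Furthermore,
$$\|e_{k+2}\|=h_{k+1}+O(\rho^2)\le(K+W+2)\rho,$$
$$g_{k+2}\le g_{k+1}-\mu h_{k+1}+O(\rho^2)\le(1-\mu)(K+W)\rho\le K\rho.$$
Thus $k+2$ is good.

Lemma 3.6 now applies with $\eta'=\rho$ and $c'=1/2$. □

The next theorem covers the value $\rho=0.7$ used in the experiments of [5], for Jacobians with a dominant eigenvalue.

**Theorem 3.8** *Let $2/3<\rho<1$. There is $\delta_0=\delta_0(\rho,\gamma)>0$ with the following property. Suppose parts 1 and 2 of Assumption 3.1 hold and*
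$$\rho a=1-\delta,\qquad 0<\delta<\delta_0,\qquad b\le\delta^2. \tag{13}$$
*Then each MRMIL direction gives $\|x_k-x^*\|\le Ce^{-ck}$ from every starting point, uniformly on bounded sets.*

*Proof* For small $\delta$, part 3 of the assumption holds, and $\|J\|$ and $\|(I-J)^{-1}\|$ are bounded in terms of $\rho$. Constants in $O(\cdot)$ now depend only on $\rho$ and $\gamma$. Having fixed $F$, we take $r'$ so small that all $o(1)$ terms are $O(\delta^2)$ and a rejection implies $h_k\le\delta^2$. Put
$$X_k=-\frac{u_k^Te_k}{\delta},\qquad Y_k=\frac{h_k}{\delta},\qquad m=\frac{2(1-\rho)}\rho\in(0,1),\qquad B=\frac1{1-\rho}.$$
Call iteration $k$ *regular* if
$$(X_k,Y_k)\in Q:=[-B,4]\times[-B-4,3],\qquad \|e_k+\delta X_ku_k\|\le\delta^{3/2}.$$

We first compute the step at a regular iteration. We have $J=aP+O(\delta^2)$, and (8) gives $g_k=O(\delta)$. Consequently,
$$\|Pu_k\|^2=\rho+O(\delta),\qquad m_k=m+O(\delta),\qquad g_k=\delta(X_k+Y_k)+O(\delta^{3/2}).$$
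If the unit step is accepted, then $Y_k>0$, and (10) gives
$$(X_{k+1},Y_{k+1})=(Y_k,\;X_k-mY_k)+O(\sqrt\delta). \tag{14}$$
If it is rejected, then $Y_k\le\delta$ and $h_k(\rho)=1-\rho+O(\delta)$. So $\alpha_k=\rho$, and (6) gives
$$\frac{F(z_k)}{\|F_k\|}=(I-P)u_k+\delta(1-X_k)Pu_k+O(\delta^{3/2}).$$
By (7), $t_k=\rho+O(\delta)$ and $v_k=\delta(X_k-1)Pu_k+O(\delta^{3/2})$. By (9),
$$g_{k+1}=g_k-2\delta(1-\rho)(X_k-1)+O(\delta^{3/2}).$$
Together with (4) and (8), this yields
$$(X_{k+1},Y_{k+1})=\big(\rho(X_k-1),\;Y_k-(1-\rho)X_k+2-\rho\big)+O(\sqrt\delta). \tag{15}$$
In both cases, (4) shows that the component of $e_{k+1}$ orthogonal to $u_{k+1}$ is $O(\delta^2)$.

Without its error term, (14) maps $Q\cap\{Y\ge0,\ X\le0\}$ into the interior of $Q$. Likewise, (15) maps $Q\cap\{Y\le0\}$ into the interior of $Q$. For the lower bound on $Y$, note that (15) raises $Y$ by at least $3\rho-2>0$. So, for small $\delta$, regularity is preserved by a rejection, and by an acceptance with $X_k\le0$.

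Next choose $\vartheta>0$ such that
$$c_0:=\rho-\vartheta(2-\rho)>0,\qquad 0<\kappa:=\rho-\vartheta(1-\rho)\le\vartheta(m+\vartheta)<1.$$
Any $\vartheta$ slightly below $\vartheta_0=\rho/(2-\rho)=1/(1+m)$ works. Indeed, at $\vartheta_0$ we have $\kappa=\vartheta_0$ and $1<m+\vartheta_0<1+m$. For $\rho=0.7$, one may take $\vartheta=1/2$. Put $\vartheta'=1/(m+\vartheta)$, so that $\kappa\vartheta'\le\vartheta<\vartheta'$.

Call iteration $k$ *good* if it is regular, rejects the unit step, and has $X_k+\vartheta'Y_k\le\delta$. A rejection with $\eta_k\le\delta^3$ is good. If $k$ is good, then $k+1$ is regular, and (15) gives
$$\begin{aligned}
X_{k+1}+\vartheta Y_{k+1}&=\kappa X_k+\vartheta Y_k-c_0+O(\sqrt\delta)\\
&\le(\vartheta-\kappa\vartheta')Y_k-c_0+O(\sqrt\delta)\le-c_0/2.
\end{aligned}$$

*Case 1: iteration $k+1$ rejects the unit step.* Then $Y_{k+1}\le\delta$, so $X_{k+1}+\vartheta'Y_{k+1}<0$. Thus $k+1$ is good.

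*Case 2: iteration $k+1$ accepts it.* Then $Y_{k+1}>0$ and $X_{k+1}<0$, so $k+2$ is regular. By (14),
$$Y_{k+2}\le-c_0/2-(m+\vartheta)Y_{k+1}+O(\sqrt\delta)<0,$$
$$X_{k+2}+\vartheta'Y_{k+2}\le-\vartheta'c_0/2+O(\sqrt\delta)<0.$$
Thus $k+2$ is good.

Lemma 3.6 applies with $\eta'=\delta^3$ and $c'=(1-\rho)/2$. □

## 4 Comparison with other directions

We now show that Theorem 3.5 is sharp for the two comparison directions. The spectral condition is
$$a>1,\qquad a+b<\tfrac32,\qquad \rho(a+b)<1. \tag{16}$$
It implies $b<1/2$ and part 3 of Assumption 3.1.

**Theorem 4.1** *Let $F(x)=A(x-x^*)$, where $A$ is symmetric positive definite and $J=sA$ satisfies (16). Use the residual direction, and suppose $PF_0\ne0$ and $(I-P)F_0\ne0$. Then there are $c_1,c_2>0$ such that, for all large $k$,*
$$e^{-c_1\sqrt k}\le\|F_k\|\le e^{-c_2\sqrt k}.$$

*Proof* The upper bound is Theorem 3.5. For the lower bound, note that $h_k=g_k=u_k^Tw_k$. A step multiplies the component of $F_k$ belonging to an eigenvalue $\lambda$ by
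$$\psi(\lambda)=1-t_k\lambda(1-\alpha_k\lambda).$$

*Unit steps.* Here $t_k=g_k/\|w_k\|^2>0$. Put
$$p=\frac{\|Pw_k\|^2}{\|w_k\|^2},\qquad \nu=\frac{p(a-b)}{a-1}.$$
Since $u_k^Tw_k=w_k^T(I-J)^{-1}w_k$,
$$\frac{u_k^Tw_k}{\|w_k\|^2}\le\frac{1-p}{1-b}-\frac p{a-1}=\frac{1-\nu}{1-b},\qquad m_k\le2b+2(a-1)\nu. \tag{17}$$
Thus $\nu\le1$, $1<\psi(a)\le5/2$, and $1-b\le\psi(\lambda)\le1$ for $\lambda\le b$. Expanding $F_{k+1}^T(I-J)F_{k+1}$ gives
$$\frac{\|F_{k+1}\|^2}{\|F_k\|^2}\,g_{k+1}=g_k\Big(1-m_k+t_k\frac{w_k^TJ^2(I-J)w_k}{\|w_k\|^2}\Big).$$
By (16),
$$a^2(a-1)<\tfrac94(\tfrac12-b)\le2(1-b)^2.$$
Hence the last term in the bracket is at least
$$-t_ka^2(a-1)p\ge-\frac{(1-\nu)\nu\,a^2(a-1)^2}{(1-b)(a-b)}\ge-2(a-1)(1-\nu).$$
By (17), the bracket is at least $3-2(a+b)>0$. Therefore
$$g_{k+1}\ge c_3g_k\quad\text{for a fixed }c_3\in(0,1). \tag{18}$$

*Backtracked steps.* If $\alpha_k\le\rho$, then $\alpha_k\le t_k\le\alpha_k/(1-\alpha_ka)$. For $\lambda\le b$,
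$$\psi(\lambda)-\psi(a)=t_k(a-\lambda)\big(1-\alpha_k(a+\lambda)\big)>0.$$
So $1-\rho a\le\psi(a)<\psi(\lambda)<1$. If $\alpha_k=\rho$, then $\psi(\lambda)\ge(1+c_4)\psi(a)$ for a fixed $c_4>0$.

Write $g_k=M-(a-1)\|Pu_k\|^2$, where $M$ is the contribution of the eigenvalues $\lambda\le b$. If $g_k\ge0$, then
$$M\ge\max\big\{(a-1)\|Pu_k\|^2,\ \tfrac12(1-\|Pu_k\|^2)\big\}\ge\tfrac12(a-1).$$
A step with $\alpha_k=\rho$ and $g_k\ge0$ therefore gives
$$g_{k+1}\ge(1-\rho a)^2(g_k+2c_4M)\ge c_5>0. \tag{19}$$

*Counting.* All multipliers are positive, so neither $PF_k$ nor $(I-P)F_k$ ever vanishes. For large $k$, (6) gives $\alpha_k\in\{1,\rho\}$. While $g_k<0$, the ratio $\|PF_k\|/\|(I-P)F_k\|$ decreases geometrically, so $g_k$ eventually becomes nonnegative. By (18) and (19), $g_k>0$ from some index $k_0$ on.

Let $k_1<k_2<\cdots$ be the backtracked steps after $k_0$. There are infinitely many, since $\|PF_k\|$ increases at unit steps and tends to zero. Each has margin at least $1-\rho a$, so $r_{k_j}\le Ce^{-cj}$ by (5) and (7). Rejection at $k_{j+1}$ requires $g_{k_{j+1}}\le Cr_{k_{j+1}}$. Hence
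$$c_5\,c_3^{\,k_{j+1}-k_j-1}\le Ce^{-cj}.$$
It follows that $k_j\ge cj^2$ for large $j$. Only backtracked steps reduce $\|PF_k\|$, and each multiplies it by at least $1-\rho a$. This proves the lower bound. □

The next result shows that the RMIL parameter alone does not suffice. The way descent is enforced also matters.

**Theorem 4.2** *Suppose parts 1 and 2 of Assumption 3.1 hold, $a>1$ and $a+b<3/2$. Use the residual or the orthogonal direction. For all sufficiently small $\rho$, there is an open set of starting points, with $x^*$ in its closure, from which*
$$e^{-c_1\sqrt k}\le\|F_k\|\le e^{-c_2\sqrt k}$$
*for all large $k$. The constants $c_1,c_2>0$ may depend on the starting point.*

*Proof* Here $\chi=0$ and $\|I-J\|<1$. We claim that the conditions
$$0<g_k\le3\rho,\qquad \|e_k\|\le\sqrt\rho\,g_k \tag{20}$$
persist when $\rho$, and then $r_k$, are small. Under (20), formula (8) gives $h_k=(1+O(\sqrt\rho))g_k$. The inequalities (17) hold for every unit vector $u_k$, and they give $m_k\le2(a+b-1)+O(\rho)$.

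If the unit step is accepted, then (10) gives
$$c_3g_k\le g_{k+1}\le(1-c_3)g_k,$$
with $c_3>0$ depending only on $J$. By (4), $\|e_{k+1}\|=O(g_k^2)\le\sqrt\rho\,g_{k+1}$.

If it is rejected, then $g_k\le Cr_k\le\rho^2$. By (12), $c_4\rho\le g_{k+1}\le3\rho$, with $c_4>0$ depending only on $J$, and $\|e_{k+1}\|=O(\rho^2)$. This proves the claim.

Since $e_0=0$ and $\lambda_1<1<a$, the conditions $0<g_0<3\rho$ and $r_0$ small define an open set of the required kind. For these starting points, $\sum\|v_k\|=O(\rho)$ over each run of unit steps together with the backtracked step that ends it. So each run is finite, since $F_k\to0$, and the residual falls by at most a factor two over the run and that step.

As in Theorem 4.1, we have $r_{k_j}\le Ce^{-cj}$ at the $j$th backtracked step. The next run starts with $g\ge c_4\rho$ and therefore has length at least $cj-C$. This gives the lower bound, and Theorem 3.5 gives the upper bound. □

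**Corollary 4.3** *Let $F(x)=A(x-x^*)$ with $A$ symmetric positive definite. Suppose one of the following holds for $J=sA$:*

1. *$a>1$, $a+b<3/2$, and $\rho$ is sufficiently small in terms of $J$ and $\gamma$;*
2. *$2/3<\rho<1$, and (13) holds with $\delta_0$ sufficiently small in terms of $\rho$ and $\gamma$.*

*Let Algorithm 1 stop when $\|F(x_k)\|\le\epsilon$ or $\|F(z_k)\|\le\epsilon$. As $\epsilon\to0$, each MRMIL method needs $O(\log(1/\epsilon))$ iterations from every starting point. With the residual direction, the algorithm needs $\Theta(\log^2(1/\epsilon))$ iterations from every starting point outside two proper affine subspaces.*

*Proof* Both cases imply (16). Apply Theorem 3.7 or 3.8, and Theorem 4.1. For the residual direction, $\|F(z_k)\|\ge c\|F_k\|$ because $I-\alpha_kJ$ is nonsingular and $\alpha_k$ takes finitely many values. So the test at $z_k$ does not change the order. □

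## 5 Conclusion

Near a solution satisfying Assumption 3.1, the line search (2) can produce stalls whose length grows like $\log(1/\|F_k\|)$. Under the conditions of Theorems 3.7 and 3.8, the RMIL term prevents these stalls from recurring and gives R-linear convergence. The effect comes from the first-order term in (4), which Fang's three corrections preserve and orthogonalization removes.

The comparison is asymptotic and concerns a constant initial steplength. The thresholds $\rho_0$ and $\delta_0$ are not computed. We have not proved linear convergence for an arbitrary backtracking factor and an arbitrary symmetric positive definite Jacobian. In that generality, the bound obtained here is that of Theorem 3.5.
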